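# FINITE-FEEDBACK CONTROL OF MEMORY OVERFITTING BY WEIGHTED COUNTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A language agent that edits its memory using reused feedback tasks can overfit those tasks. The main theorem of Information-Constrained Memory Evolution (ICME) bounds the expected overfitting in terms of feedback capacity minus the entropy of the evaluator's rounding. Its existing proof passes through conditional mutual information. We prove the same theorem, with the same assumptions, constant, and entropy term, using only concavity of the logarithm and Hoeffding's lemma. We give each possible feedback string a weight and track the total weight of the strings that agree with the codes received so far. Each round lowers the logarithm of this total, on average, by at least the entropy of its rounding coin. Summing over rounds proves the theorem.

## 1 INTRODUCTION

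Self-improving agents often score many successive changes on one small task set, so their measured utility can overstate their utility on new tasks. ICME (Anonymous, 2027) limits this effect by releasing one stochastically rounded $r$-bit code per memory edit. Its Theorem 1 bounds the expected optimism after $T$ edits on $n$ feedback tasks by $\sqrt{\kappa_T/(2n)}$. The budget $\kappa_T$ equals $(T-1)\ln(2^r-1)$ minus the expected entropy of the first $T-1$ rounding coins.

Without the subtracted entropy, the bound follows from the textbook argument that counts feedback strings. The subtraction is the part that calls for more. The existing proof obtains it by bounding the mutual information between the tasks and the final bank, then converting information into bias. We show that changing one step of the counting argument is enough.

This note makes two contributions:

- **We prove the full theorem without information measures.** One two-term inequality accounts for both adaptivity and rounding entropy. No mutual information, relative entropy, or likelihood ratio appears (Section 4).
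- **The shorter route retains the sharper estimates.** A different choice of weights recovers the source paper's binary-KL refinement for the final bank (Appendix A.2).

## 2 RELATED WORK

**Information-based bounds.** Russo & Zou (2016) and Xu & Raginsky (2017) bound selection bias by mutual information using the Donsker–Varadhan formula. Wang et al. (2026) apply this bound to agent harnesses, and Anonymous (2027) obtains the theorem studied here. The closest short argument is due to Hellström & Durisi (2020), who build on Catoni (2007). They change measure in an exponential-moment bound and then apply Jensen's inequality. We choose the exponential parameter as they do, but replace the change of measure with a comparison of two finite sums.

**Transcript counting.** Replaying a learner on every possible feedback string underlies description-length bounds (Dwork et al., 2015), the Ladder (Blum & Hardt, 2015), and recent guarantees for research agents (Bertran et al., 2026). The version in expectation is the finite maximal inequality, proved by bounding one exponential by a sum of exponentials (Boucheron et al., 2013, Section 2.5; Jiao et al., 2017, Appendix B.1). We take both the replay and the exponential weights from this literature and add the credit for randomized answers.

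**Weight potentials.** Tracking the total weight of surviving candidates is the method of the halving and weighted-majority algorithms (Littlestone & Warmuth, 1994). Lugosi & Neu (2023) derive generalization bounds by running exponential weights over sample points. Our potential runs over feedback rounds with the sample held fixed. Its one-step estimate is weighted AM–GM, which is also the two-point case of the Gibbs variational inequality. These ingredients are classical, and our contribution is their arrangement into a proof of the theorem.

## 3 PRELIMINARY STUDY

**What does plain counting miss?** Consider one round with $r=2$. There are three codes, and we give them positive weights $w_0,w_1,w_2$. Counting bounds the selected weight by $w_0+w_1+w_2$, which leads to the budget $\ln 3$.

**A coin cannot always select the heavier weight.** Suppose the evaluator tosses a fair coin between codes $0$ and $1$. By AM–GM,

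$$
\tfrac12\ln w_0+\tfrac12\ln w_1\le\ln\frac{w_0+w_1}{2}\le\ln(w_0+w_1+w_2)-\ln2. \tag{1}
$$

The budget falls to $\ln3-\ln2$, exactly the value in the theorem. The general proof applies this observation once per round, with a biased coin.

## 4 METHOD

**Overview.** We assign a generalization gap to every feedback string (Section 4.1) and compare the realized string's weight with the total weight (Section 4.2). Exponential weights then give the theorem (Section 4.3).

**Setting.** Fix integers $n,T\ge1$ and $r\ge2$. Put $K=2^{r-1}-1$ and $\tau=T-1$. The code alphabet $\mathcal A=\{0,\dots,2K\}$ has $m=2^r-1$ symbols. A memory bank $\mathcal M$ has utility $u(\mathcal M,z)\in[0,1]$ on task $z$. For feedback tasks $D_F=(Z_1,\dots,Z_n)$ and a task distribution $\mathcal P$, write

$$
\widehat J_F(\mathcal M)=\frac1n\sum_{i=1}^n u(\mathcal M,Z_i),\qquad J(\mathcal M)=\mathbb E_{Z\sim\mathcal P}\,u(\mathcal M,Z). \tag{2}
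$$

In round $t$, the learner first edits its bank from $\mathcal M_t^-$ to $\mathcal M_t$. The evaluator then computes $\Delta_t=\widehat J_F(\mathcal M_t)-\widehat J_F(\mathcal M_t^-)$ and releases the code $c_t\in\mathcal A$ given by

$$
\begin{gathered}
\xi_t=K(\Delta_t+1),\qquad j_t=\min\{2K-1,\lfloor\xi_t\rfloor\},\qquad \rho_t=\xi_t-j_t,\\
c_t=j_t+\mathbf 1\{U_t<\rho_t\}.
\end{gathered}\tag{3}
$$

Here $U_t$ is uniform on $(0,1)$ and private to the evaluator. All maps are measurable. We write $h_2(p)=-p\ln p-(1-p)\ln(1-p)$, with $h_2(0)=h_2(1)=0$. The hypotheses are those of the source paper.

**Assumption 1 (Isolated feedback).** The variable $V$ contains the learner's initial resources, visible tasks, reset schedule, and random tapes. The learner receives nothing else except the codes. The variables $D_F\sim\mathcal P^n$, $V$, and $U_1,\dots,U_T$ are mutually independent. The horizon and output rule are chosen in advance.

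### 4.1 Replaying the learner on every string

Once $V$ is fixed, the learner is a deterministic program that reads codes. It makes edit $t$ before reading $c_t$, so both $\mathcal M_t^-$ and $\mathcal M_t$ are functions of $(V,c_{<t})$.

For $a\in\mathcal A^\tau$, let $\mathcal M(V,a)$ be the final bank when the program is fed $a$. If the program is undefined on a string that cannot occur, use the empty bank. Define

$$
g_a=\widehat J_F(\mathcal M(V,a))-J(\mathcal M(V,a))\in[-1,1]. \tag{4}
$$

The realized string $c=c_{1:\tau}$ has $g_c=\widehat J_F(\mathcal M_T)-J(\mathcal M_T)$.

Hoeffding's lemma states that $\mathbb E e^{s(Y-\mathbb EY)}\le e^{s^2/8}$ for every random variable $Y\in[0,1]$ and every real $s$ (Hoeffding, 1963; proof in Appendix A.1). For a fixed string $a$, the utilities $u(\mathcal M(V,a),Z_i)$ are independent given $V$, with mean $J(\mathcal M(V,a))$. Apply the lemma to each with $s=\lambda/n$, multiply, and average over $V$:

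$$
\mathbb E e^{\lambda g_a}\le e^{\lambda^2/(8n)}\qquad\text{for all }\lambda\in\mathbb R. \tag{5}
$$

### 4.2 The weight removed by rounding

**Lemma 1 (Weighted counting).** *Let $(w_a)_{a\in\mathcal A^\tau}$ be positive functions of $(D_F,V)$ with bounded logarithms. Then*

$$
\mathbb E\ln w_c+\sum_{t=1}^{\tau}\mathbb E h_2(\rho_t)\le\mathbb E\ln\sum_a w_a. \tag{6}
$$

*Proof.* Let $W_t$ be the total weight of the strings beginning with $c_{1:t}$. Thus $W_0=\sum_a w_a$ and $W_\tau=w_c$.

Condition on $(D_F,V,c_{<t})$. This fixes the weights, $j_t$, and $\rho_t$. It leaves $U_t$ uniform, since $c_{<t}$ is a function of $(D_F,V,U_{<t})$. Let $x,y>0$ be the total weights of the strings beginning with $(c_{<t},j_t)$ and $(c_{<t},j_t+1)$, respectively. These sets are disjoint, so $x+y\le W_{t-1}$.

By (3), $W_t$ equals $x$ with probability $1-\rho_t$ and $y$ with probability $\rho_t$. Concavity of the logarithm gives

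$$
\begin{aligned}
\mathbb E[\ln W_t\mid D_F,V,c_{<t}]+h_2(\rho_t)
&=(1-\rho_t)\ln\frac{x}{1-\rho_t}+\rho_t\ln\frac{y}{\rho_t}\\
&\le\ln(x+y)\le\ln W_{t-1}.
\end{aligned}\tag{7}
$$

If $\rho_t\in\{0,1\}$, the left side is $\ln x$ or $\ln y$ and the bound is immediate. Take expectations and sum over $t=1,\dots,\tau$. □

### 4.3 Feedback capacity and overfitting

**Theorem 1 (Anonymous, 2027, Theorem 1).** *Under Assumption 1, let*

$$
\kappa_T=(T-1)\ln(2^r-1)-\sum_{t=1}^{T-1}\mathbb E h_2(\rho_t).
$$

*Then*

$$
\Big|\mathbb E\big[\widehat J_F(\mathcal M_T)-J(\mathcal M_T)\big]\Big|
\le\min\left\{1,\sqrt{\frac{\kappa_T}{2n}}\right\}
\le\min\left\{1,\sqrt{\frac{(T-1)\ln(2^r-1)}{2n}}\right\}. \tag{8}
$$

*Proof.* Put $\gamma=\mathbb E g_c$ and take $w_a=e^{\lambda g_a}$. By Lemma 1, concavity of the logarithm, and (5),

$$
\lambda\gamma+\sum_{t=1}^{\tau}\mathbb E h_2(\rho_t)
\le\ln\sum_a\mathbb E e^{\lambda g_a}
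\le\tau\ln m+\frac{\lambda^2}{8n}. \tag{9}
$$

The number $\gamma$ is deterministic, so we may choose $\lambda=4n\gamma$. This gives $2n\gamma^2\le\kappa_T$. Since $|\gamma|\le1$ and $h_2\ge0$, both inequalities in (8) follow. □

The proof treats both signs of the gap together and also shows that $\kappa_T\ge0$. For $T=1$, the only string is the empty one and the proof gives $\gamma=0$.

## 5 COMPARISON

We assess the proof through two questions:

- **RQ1: Which steps of the earlier arguments are removed?** (Section 5.1)
- **RQ2: Is any strength lost?** (Section 5.2)

### 5.1 RQ1: Which steps of the earlier arguments are removed?

Every route uses the fact that $V$ and the codes determine the bank. Table 1 lists what each needs beyond that fact.

Table 1: **Ingredients needed for Theorem 1.** The third row is our adaptation of a general published argument to this setting.

| Route | Intermediate quantity | Obtaining $\kappa_T$ | Bounding the gap |
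|---|---|---|---|
| Source paper, Appendix D.4 | Conditional mutual information | Entropy chain rule, alphabet bound, data processing | Information splitting over samples, KL convexity, Bernoulli reduction, Pinsker |
| Source paper's sketch with Xu & Raginsky (2017) | Conditional mutual information | As above | Donsker–Varadhan, Hoeffding, Jensen over $V$ |
| Hellström & Durisi (2020), uniform reference law | Likelihood ratio of the transcript | Factor the likelihood and average its logarithm | Change of measure, Hoeffding, Jensen |
| **This note** | **A finite sum of weights** | **Inequality (7)** | **Hoeffding, Jensen** |

The first two routes need one argument to bound information and a second to convert it into bias. Our proof replaces both with (7) and (9).

The third route is the closest, and the saving over it is smaller. It still constructs the joint law of the sample and transcript, compares it with a reference law, and evaluates the resulting divergence. Its published form also assumes that the two laws are mutually absolute continuous. That fails here, because at most two of the $m\ge3$ codes are possible in a round, so one must first restrict to the support. Our proof never forms the probability of a transcript, and every $W_t$ is positive with bounded logarithm.

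**Takeaway (RQ1).** Replacing (7) by the trivial inequality $W_t\le W_{t-1}$ gives the textbook counting proof of the weaker bound in (8). The full theorem costs one further application of two-term concavity.

### 5.2 RQ2: Is any strength lost?

Theorem 1 has the source paper's hypotheses and conclusion for all $n$, $T$, and $r$. The rounding probabilities may depend on the whole sample and on all earlier codes. Appendix A.2 also recovers the refined budget and binary-KL estimate that the source's Theorem 2 gives for the final bank. The source's intermediate statements about mutual information, its high-probability certificates, and its lower bound are separate results, which we neither use nor reprove.

**Takeaway (RQ2).** The constant and the entropy term are unchanged. So is the numerical range of the theorem, including the source paper's observation that it is trivial at $T=192$, $r=4$, and $n=12$.

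## 6 CONCLUSION

The finite-feedback theorem follows from weighted counting. The strings start with expected total weight at most $m^\tau e^{\lambda^2/(8n)}$, and each rounding coin lowers the expected log-weight by at least its entropy. The weight of the last surviving string records the final bank's gap. Because Lemma 1 allows general weights, it can be paired with any other exponential-moment bound for a fixed bank.

## AI USE STATEMENT

This note, including its proofs, was written by an AI system. The proofs have not been checked by a proof assistant.

## A PROOFS

### A.1 Hoeffding's lemma

We include Hoeffding's argument so that Theorem 1 rests on no outside result. Let $Y\in[0,1]$ have mean $q$. Convexity gives $e^{sY}\le1-Y+Ye^s$, and therefore

$$
\mathbb E e^{sY}\le1-q+qe^s. \tag{10}
$$

The function $\psi(s)=\ln(1-q+qe^s)-sq$ satisfies $\psi(0)=\psi'(0)=0$. With $\theta=qe^s/(1-q+qe^s)\in[0,1]$, we have $\psi''(s)=\theta(1-\theta)\le1/4$. Taylor's theorem gives $\psi(s)\le s^2/8$, so $\mathbb E e^{s(Y-q)}\le e^{s^2/8}$. □

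### A.2 A refinement using different weights

This subsection is not needed for Theorem 1. Let $\pi_V(a)=\Pr(c=a\mid V)$, so that $H(c\mid V)=-\mathbb E\ln\pi_V(c)$. Let $N(V)$ be the number of distinct banks $\mathcal M(V,a)$. Write $\mathrm{kl}(p\|q)=p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q}$, with the usual boundary conventions.

**Proposition 1 (Refined bank bound; Anonymous, 2027, from Theorem 2).** *Under Assumption 1, put $p=\mathbb E\widehat J_F(\mathcal M_T)$ and $q=\mathbb EJ(\mathcal M_T)$. Then*

$$
n\,\mathrm{kl}(p\|q)\le\min\left\{H(c\mid V)-\sum_{t=1}^{\tau}\mathbb E h_2(\rho_t),\ \ \mathbb E\ln N(V)\right\}. \tag{11}
$$

*Proof.* Fix $s\in\mathbb R$. Write $p_a=\widehat J_F(\mathcal M(V,a))$ and $q_a=J(\mathcal M(V,a))$, and set

$$
X_a=\frac{e^{nsp_a}}{(1-q_a+q_ae^s)^n}.
$$

Each $\ln X_a$ is bounded. Conditional independence and (10) give $\mathbb E[X_a\mid V]\le1$.

For $\varepsilon>0$, apply Lemma 1 with $w_a=(\pi_V(a)+\varepsilon)X_a$. Since $w_c\ge\pi_V(c)X_c$, Jensen's inequality yields

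$$
\mathbb E\ln X_c-H(c\mid V)+\sum_{t=1}^{\tau}\mathbb E h_2(\rho_t)\le\ln\mathbb E\sum_a w_a\le\ln(1+\varepsilon m^\tau).
$$

Letting $\varepsilon\downarrow0$ bounds $\mathbb E\ln X_c$ by the first entry of the minimum.

For the second entry, fix $V$ and choose the lexicographically first string for each distinct bank. Then $X_c$ is at most the sum of $X_a$ over these $N(V)$ strings. Conditional Jensen gives $\mathbb E[\ln X_c\mid V]\le\ln N(V)$, and we average over $V$.

Finally, concavity of the logarithm gives

$$
\mathbb E\ln X_c\ge n\big[sp-\ln(1-q+qe^s)\big].
$$

The supremum of the bracket over $s$ is $\mathrm{kl}(p\|q)$. For $p,q\in(0,1)$ it is attained at $e^s=p(1-q)/(q(1-p))$, and the boundary cases follow by letting $s\to\pm\infty$. This proves (11). □
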